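# The Delay–Measurement Trade-off for Dynamics Change Detection in On-Off and Finite-State Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent monitors a continuous-time Markov chain, such as the occupancy of a radio channel, by measuring its state at adaptively chosen and possibly randomized times. It must detect a change in the transition rates. We assume that the chain is finite and irreducible, that both sets of rates are known, and that they allow the same transitions. We constrain Lorden's delay, the number of measurements after the change, and the measurement frequency up to a false alarm. For delay and measurement budgets above a constant, we determine the largest average run length to false alarm, up to constant factors in the run length and in the frequency. At any fixed frequency, the optimal delay at run length $\gamma$ is $d(0)\log\gamma+O(1)$, where $d(0)$ is the characteristic delay. For on-off models, attaining this takes order $\log^2\gamma$ post-change measurements if the product of the two rates changes, and order $\log^{3/2}\gamma$ if it does not. We also find the optimal number of measurements for delay $\beta\log\gamma$ with $\beta>d(0)$. In a family of on-off models, static policies need at least $2-o(1)$ times this number, so a published lower bound does not hold in general.**

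***Index Terms*—Change point detection, sequential analysis, Markov chains, measurements, second-order optimality, dynamic spectrum access.**

## I. Introduction

A dynamic spectrum access scheme relies on a model of channel occupancy and must be told when that model stops being valid. Sensing the channel is costly, and measurements taken close together are largely redundant. A monitoring agent therefore has four quantities to balance: detection delay, false alarms, measurement frequency in normal operation, and the number of measurements after a change.

Lindståhl, Proutiere and Johnsson [1] formulated this problem for on-off models. Their main results are two first-order lower bounds. The first says that even an agent that sees the whole trajectory has delay at least $(d(0)+o(1))\log\gamma$. The second says that, for a given delay, no agent uses fewer post-change measurements than the best *static* policy, which has one waiting time per state. They do not give an agent that attains the first bound, nor a lower bound for general agents that involves the pre-change frequency.

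We treat all four quantities together, for finite irreducible chains with known rates and a common transition graph. Our contributions are as follows. (1) We give a non-asymptotic limit on the run length of any agent, and an agent that meets it up to constant factors in run length and frequency once the budgets exceed a constant (Theorems 1 and 2). (2) We deduce that the optimal delay at frequency $f$ is $d(0)\log\gamma+\Theta(1/f)+O(1)$. We also find the leading term of the extra delay caused by a post-change budget $M\gg\log\gamma$, including its constant (Propositions 3, 5 and 6). (3) We determine the optimal post-change volume for delay $\beta\log\gamma$, and show that the second bound of [1] can fail by a factor approaching two (Propositions 4 and 7).

## II. Related work

The delay criterion is due to Lorden [2]. Moustakides [3] proved that CUSUM is exactly optimal for independent data, and Lai [4] developed the first-order theory for dependent data. Neither chooses the measurement times.

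For independent data, Banerjee and Veeravalli [5] showed that sleeping between sequential tests meets any pre-change duty cycle at no first-order cost. Our agent borrows this idea. Adaptive measurement times are studied in [6], and controlled sensing to first order in [7]. Optimality up to an additive constant is known for multi-stream sampling [8] and for finitely many experiments under pre-change constraints [9]. These two results concern independent data and a finite set of actions, with no separate post-change budget. In our problem the waiting times form a continuum, and none of them attains the best information rate.

Cao [10] proves that a label rate $b$ adds about $1/b$ to the delay for independent data, up to a logarithmic remainder and under finite-window false alarm control. That proof places the change just after a measurement, as ours does. Our $1/f$ term is a Markov counterpart, with a bounded remainder but without a sharp coefficient.

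Controlled Markov observations with costs are treated to first order, for hypothesis testing, in [11]. We use two standard tools: occupation-measure linear programs [12], and Wald's identity with a Poisson-equation correction [13], which is applied to sequential testing in [14]. The quantities that determine our exponent $m$ are essentially the reciprocal characteristics of Conforti and Léonard [15], who use them to decide when two chains have the same bridges.

## III. Preliminaries

**Problem formulation:** A chain on a finite set $\mathcal S$ has generator $Q^\infty$ before an unknown time $\nu$ and $Q^0\ne Q^\infty$ afterwards. Both are known and irreducible, and they have the same *edges* (pairs $i\neq j$ with positive rate). For $\bullet\in\{0,\infty\}$, we write $\lambda^\bullet_{ij}$ for the rates, $\lambda_i^\bullet$ for the exit rates, $\pi^\bullet$ for the stationary law, and $P^\bullet(\tau)=(p^\bullet_{ij}(\tau))=e^{\tau Q^\bullet}$. On-off models have $\mathcal S=\{0,1\}$.

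The agent knows the state $X_0$ at $t_0=0$. Given $\mathcal F_{n-1}=\sigma(X_0,\tau_1,X_1,\dots,\tau_{n-1},X_{n-1})$, it chooses a gap $\tau_n>0$, possibly at random, and observes the state $X_n$ at $t_n=t_{n-1}+\tau_n$. Measurement times do not accumulate. The alarm is raised at $t_N$, for a stopping index $N\ge1$.

Let $\mathcal F_{n_\nu}$ be the record of the $n_\nu$ measurements taken by time $\nu$. As in [1], the delay and the post-change volume are

$$\overline{\mathbb E}[t_N]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(t_N-\nu)^+|\mathcal F_{n_\nu}],\qquad \overline{\mathbb E}[N]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(N-n_\nu)^+|\mathcal F_{n_\nu}].$$

An agent is *$(D,M,f)$-feasible* if

$$\overline{\mathbb E}[t_N]\le D,\qquad \overline{\mathbb E}[N]\le M,\qquad \mathbb E_\infty[N]\le f\,\mathbb E_\infty[t_N].$$

The last condition bounds the frequency up to a false alarm. In [1], frequency is instead the long-run rate with the alarm disabled. Our agents satisfy both versions. The frequency-dependent terms of our lower bounds refer to the version above, and the other terms need no frequency constraint.

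We write $L=\log\gamma$, and $D^*(\gamma,M,f)$ for the infimum of $D$ over $(D,M,f)$-feasible agents with $\mathbb E_\infty[t_N]\ge\gamma$. The letters $c,C$ denote positive constants that depend only on $(Q^\infty,Q^0)$ and may change between occurrences.

**Properties of the model:** A measurement taken $\tau$ after seeing state $i$ carries information

$$K_i(\tau)=\sum_jp^0_{ij}(\tau)z_{ij}(\tau),\qquad z_{ij}(\tau)=\log\frac{p^0_{ij}(\tau)}{p^\infty_{ij}(\tau)}.$$

Let $\psi(x,y)=x\log(x/y)-x+y$ and $\iota_i=\sum_{j}\psi(\lambda^0_{ij},\lambda^\infty_{ij})$, summed over edges. The whole trajectory carries information at rate $J=\sum_i\pi^0_i\iota_i$, and $d(0)=1/J$ is the characteristic delay of [1].

A *plan* is a finitely supported function $\mu\ge0$ on $\mathcal S\times(0,\infty)$ that is balanced:

$$\sum_{i,\tau}\mu(i,\tau)p^0_{ij}(\tau)=\sum_\tau\mu(j,\tau)\quad\text{for all }j.$$

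One should read $\mu(i,\tau)$ as the number of times gap $\tau$ is used from state $i$ after the change. Static policies are the plans with one gap per state. The time, volume and information of a plan are

$$T(\mu)=\sum\mu(i,\tau)\tau,\qquad n(\mu)=\sum\mu(i,\tau),\qquad I(\mu)=\sum\mu(i,\tau)K_i(\tau).$$

The central quantity is the value of a linear program:

$$\Phi(t,M)=\sup\{I(\mu):T(\mu)\le t,\ n(\mu)\le M\}.\tag{1}$$

It is concave, nondecreasing and homogeneous of degree one, and $\Phi(t,\infty)=Jt$ (Lemma 2).

## IV. Fundamental Limits

An agent can spend its delay budget in two ways. It can collect information, which lengthens the run exponentially. It can also idle, which lengthens the run linearly and lowers the frequency. The first result says that no agent does better than the best division between the two.

**Theorem 1.** *Let $D<\infty$ and $M,f\in(0,\infty]$. For every $(D,M,f)$-feasible agent there is an $s>0$ with $1/(6f)\le s\le D/2$ such that*

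$$\mathbb E_\infty[t_N]\le C\,s\,e^{\Phi(D-s,M)}.\tag{2}$$

The same method reduces the remainder in [1, Prop. 1] from $o(\log\gamma)$ to a constant. A *perfect knowledge agent* sees the whole trajectory and may stop at any time.

**Proposition 1.** *Every perfect knowledge agent with average run length at least $\gamma$ has Lorden delay at least $d(0)L-C$.*

All proofs are in Appendix A.

## V. An Optimal Approach to Quickest Change Detection

### A. Ramped measurement policies

A plan with very short gaps is efficient after the change but too expensive before it. We therefore approach such a plan gradually.

Fix $\delta\in(0,1]$ such that some $K_i$ is positive on $(0,2\delta]$, and let $c_0=\sum_i\pi_i^0K_i(\delta)$. Call a plan *admissible* if $I(\mu)\ge c_0\min\{T(\mu),n(\mu)\}>0$. For such a plan, let $\beta_\mu=T(\mu)/I(\mu)$ and $\rho_\mu=n(\mu)/I(\mu)$, and let $\tau_\mu$ be its largest gap.

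The *ramped agent* with plan $\mu$, threshold $b\ge1$ and pause $w>0$ runs a sequence of tests. Each test starts at a measurement, with statistic $S=0$, and proceeds as follows.

1. *Ramp.* For $k\le k_*=\lceil\rho_\mu\rceil$, the $k$-th gap of the test is $\delta k^{-2/3}$.
2. *Main phase.* Each later gap is drawn with probability proportional to $\mu(i,\cdot)$, where $i$ is the last observed state.
3. After each measurement, $z_{ij}(\tau)$ is added to $S$. If $S\ge b$, the alarm is raised. If $S\le-1$, the agent waits for time $w$, measures once, and starts a new test.

The ramp gaps have a divergent sum, so before the change a test rarely reaches a dense main phase. Their squares have a convergent sum, so after the change the ramp loses a bounded amount of information.

**Proposition 2.** *There is a constant $C_1$, depending only on $(Q^\infty,Q^0)$, such that every ramped agent with an admissible plan satisfies*

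$$\mathbb E_\infty[t_N]\ge\tfrac12we^b,\qquad \overline{\mathbb E}[t_N]\le\beta_\mu(b+C_1)+3w+\tau_\mu,\qquad \overline{\mathbb E}[N]\le\rho_\mu(b+C_1).$$

*Its pre-change frequency, in either sense, is at most $C_1/w$.*

With suitable parameters, this agent matches Theorem 1.

**Theorem 2.** *Let $D,M\in[C,\infty)$, $f\in(0,\infty)$ and $C/f\le s\le D$. Some ramped agent is $(D,M,f)$-feasible and has*

$$\mathbb E_\infty[t_N]\ge c\,s\,e^{\Phi(D-s,M)}.\tag{3}$$

The constants in (2) and (3) do not depend on $D$, $M$ or $f$.

### B. Optimal delay and measurement volume

We first remove the post-change budget.

**Proposition 3.** *For all $\gamma\ge1$ and $f\in(0,\infty)$,*

$$d(0)L+\frac1{12f}-C\le D^*(\gamma,\infty,f)\le d(0)L+C\Big(1+\frac1f\Big).$$

Thus any fixed frequency is enough to come within a constant of a perfect knowledge agent.

Next we allow a longer delay and minimize the volume. For $\beta>d(0)$, let $\rho^*(\beta)=\min\{\rho:\Phi(\beta,\rho)\ge1\}$. This function is convex and nonincreasing.

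**Proposition 4.** *Fix $\beta>d(0)$ and $f\in(0,\infty]$, and let $D=\beta L+O(1)$. As $\gamma\to\infty$, the infimum of $M$ over $(D,M,f)$-feasible agents with $\mathbb E_\infty[t_N]\ge\gamma$ is $\rho^*(\beta)L+O(\log L)$. If $\rho^*(\beta)>\inf_{\beta'}\rho^*(\beta')$, it is $\rho^*(\beta)L+O(1)$.*

Between these two regimes, the delay is governed by the information lost inside a short gap. Let $Y_\tau$ be the log-likelihood ratio of the trajectory on $[0,\tau]$. The loss from state $i$ is

$$\ell_i(\tau)=\mathbb E_0[Y_\tau\,|\,X_0=i]-K_i(\tau).$$

Define the *weight* of a walk as the sum of $\log(\lambda^0_{ij}/\lambda^\infty_{ij})$ over its jumps. Let $m_1\in\{2,3,\dots,\infty\}$ be the least $k$ such that two walks with the same start and the same end, each with at most $k$ jumps, have different weights. Put $\theta_i=\lambda_i^0-\lambda_i^\infty$ and

$$m=\begin{cases}m_1&\text{if all }\theta_i\text{ are equal},\\ \min\{m_1,3\}&\text{otherwise}.\end{cases}$$

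**Proposition 5.** *The exponent $m$ is finite, and the limits $\kappa_i=\lim_{\tau\to0}\ell_i(\tau)/\tau^m$ exist and are not all zero. Let $\kappa=(\sum_i\pi_i^0\kappa_i^{1/m})^m$. For fixed $f\in(0,\infty)$, as $\gamma\to\infty$ with $M/L\to\infty$,*

$$D^*(\gamma,M,f)=d(0)L+(\kappa+o(1))\,d(0)^{m+1}\frac{L^m}{M^{m-1}}+O(1).\tag{4}$$

*In particular, for any budget $M=M(\gamma)$, the delay $d(0)L+O(1)$ is attainable if and only if $\liminf M/L^{m/(m-1)}>0$.*

Every integer $m\ge2$ occurs. An example is a directed cycle of length $m$ whose common rate changes.

## VI. Evaluation on On-Off Models

### A. Dense measurements

For two states, the exponent and the constant are explicit.

**Proposition 6.** *In an on-off model, let $\Lambda^\bullet=\lambda_0^\bullet\lambda_1^\bullet$.*

- *If $\Lambda^0\ne\Lambda^\infty$, then $m=2$ and $\kappa=\frac12\psi(\Lambda^0,\Lambda^\infty)$.*
- *If $\Lambda^0=\Lambda^\infty$, then $m=3$ and $\kappa=\frac1{24}(\theta_0-\theta_1)^2\big(\sum_i\pi_i^0(\lambda_i^0)^{1/3}\big)^3$.*

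A bounded excess delay therefore costs order $L^2$ measurements in the first case and order $L^{3/2}$ in the second. Both synthetic scenarios of [1] have $m=2$. The two leading terms of (4) are approximately $2.32L+14.6L^2/M$ for "Rate change" and $7.77L+90.5L^2/M$ for "Add user".

### B. Static policies

Let $I_{\max}(\beta)$ be the supremum of $I(\mu)/n(\mu)$ over static plans with $T(\mu)\le\beta I(\mu)$. Proposition 2 of [1] states that every agent with run length $\gamma$ and delay $\beta(L+\text{const})$ has volume at least $(1/I_{\max}(\beta)+o(1))L$. Its proof handles random mixtures of static policies by asserting, without proof, that $I_{\max}$ is concave. By Proposition 4, the true coefficient is $\rho^*(\beta)$, and it can be smaller.

**Proposition 7.** *Consider the on-off model with $\lambda_0^\infty=\lambda_1^\infty=\lambda_0^0=1$ and $\lambda_1^0=R$. Let $\eta=R^{-1/2}\log R$ and $\beta=1/(1+\eta)$. As $R\to\infty$, we have $\beta>d(0)$ and*

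$$1/I_{\max}(\beta)\ge(2-o(1))\sqrt R,\qquad \rho^*(\beta)\le(1+o(1))\sqrt R.$$

*Hence [1, Prop. 2] fails for every sufficiently large $R$.*

In this model the change shortens the busy periods. The better policy mixes two gaps in the idle state. Longer gaps confirm that the channel stays idle, and very short gaps reveal how brief a busy period is once one is found.

## VII. Conclusion

For finite chains with known rates and a common transition graph, the single linear program (1) determines the trade-off between delay, run length, frequency and post-change volume up to constants. The characteristic delay is attainable at any positive frequency, and the transition graph and rates determine how many measurements this takes. We have not determined the bounded remainders or the exact coefficient of $1/f$, and we have not tested the ramped agent on spectrum data. Unknown rates and noisy measurements are also not covered.

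## Appendix A: Proofs

Let $Z_n=\sum_{k\le n}z_{X_{k-1}X_k}(\tau_k)$, and let $\bar K_i(\tau)=-\sum_jp^\infty_{ij}(\tau)z_{ij}(\tau)$ be the reverse divergence. For $h\in\mathbb R^{\mathcal S}$, put $\operatorname{osc}h=\max h-\min h$ and $\Delta^\bullet h(i,\tau)=\sum_jp^\bullet_{ij}(\tau)(h_j-h_i)$.

The *slack* of a triple $(g,a,h)$ with $g,a\ge0$ is

$$r(i,\tau)=g\tau+a-K_i(\tau)-\Delta^0h(i,\tau).$$

We write $r_n=r(X_{n-1},\tau_n)$. For every plan, balance gives

$$\sum\mu(i,\tau)r(i,\tau)=gT(\mu)+a\,n(\mu)-I(\mu).\tag{5}$$

For a bounded stopping index $\sigma$ with $\mathbb E_0t_\sigma<\infty$, optional stopping gives

$$\mathbb E_0\Big[Z_\sigma+\sum_{n\le\sigma}r_n\Big]=\mathbb E_0\big[gt_\sigma+a\sigma+h_{X_0}-h_{X_\sigma}\big].\tag{6}$$

If $r\ge0$, then (6) extends to every finite $\sigma$ with $\mathbb E_0t_\sigma<\infty$. Indeed, Lemma 1(a) gives $\mathbb E_0\sum_{n\le\sigma}|Z_n-Z_{n-1}|\le C\,\mathbb E_0t_\sigma$, so dominated and monotone convergence apply. We also use (6) conditionally, restarted at a measurement.

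### Basic estimates

**Lemma 1.**

*(a) There is a constant $B$ with $|z_{ij}(\tau)|\le B$ for all $i,j,\tau$. Moreover $K_i\le C\bar K_i$. Both $\sum_jp^0_{ij}|z_{ij}|$ and $1-p_{ii}^\bullet$ are at most $C(\tau\wedge1)$, and $p^0_{ij}\ge c(\tau\wedge1)$ on edges.*

*(b) For some $h^*$, the slack of $(J,0,h^*)$ is $\ell_i(\tau)\ge0$. For $\tau\le1$, $\ell_i(\tau)\le C\tau^2$.*

*(c) For deterministic gaps of length at most $\delta$, $\mathbb P_\infty(Z_n>-1)\le Ce^{-ct_n}$. Also $\mathbb P_\infty(Y_t>-1)\le Ce^{-ct}$.*

*Proof.* (a) The functions $p^0_{ij}$ and $p^\infty_{ij}$ are analytic and positive on $(0,\infty)$, and have positive limits at infinity. At zero they vanish to the same order, namely the graph distance from $i$ to $j$. So $z_{ij}$ is bounded and extends analytically to zero, with $z_{ii}=O(\tau)$. This gives all the claims except $K_i\le C\bar K_i$. For that, note that $K_i$ and $\bar K_i$ are the $p^\infty_{i\cdot}$-averages of $ze^z-e^z+1$ and $e^z-1-z$, which are comparable on $[-B,B]$.

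(b) The trajectory log-likelihood ratio is

$$Y_\tau=(\text{weight of the walk followed})-\int_0^\tau\theta_{X(v)}\,dv,\tag{7}$$

where $X(v)$ is the state at time $v$. Its post-change mean from state $i$ is $\int_0^\tau(P^0(v)\iota)_i\,dv$. Choose $h^*$ with $Q^0h^*=J\mathbf 1-\iota$. The mean then equals $J\tau-\Delta^0h^*(i,\tau)$, so the slack is $\ell_i$. It is nonnegative by data processing. A first-order expansion shows that the mean and $K_i(\tau)$ are both $\iota_i\tau+O(\tau^2)$. This proves the bound, and shows that $\delta$ exists.

(c) The Hellinger affinity $\mathbb E_\infty e^{Z_n/2}$ does not decrease when observations are discarded. Keep a subsequence with spacings in $[\delta,2\delta]$, of length at least $t_n/(2\delta)-1$. For such spacings, the matrices $\big((p^0_{ij}p^\infty_{ij})^{1/2}\big)$ have entries at least $c$ and row sums at most 1, and one fixed row sums to at most $1-c$. A product of two of them therefore has all row sums at most $1-c^2$. Markov's inequality completes the proof. The same argument applies to $Y_t$. □

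Let $\Phi_{\mathcal G}$ denote (1) with the gaps restricted to a set $\mathcal G$.

**Lemma 2.** *Let $t,M\in(0,\infty)$, and let $\mathcal G$ be either $(0,\infty)$ or a finite set containing $\delta$. Then*

$$\Phi_{\mathcal G}(t,M)=\min\{gt+aM:\ r\ge0\text{ on }\mathcal S\times\mathcal G\}.\tag{8}$$

*Every minimizer has $g\le J$, $a\le B$, $g+a\ge c_0$ and $\operatorname{osc}h\le C$. Furthermore,*

$$c_0\min\{t,M\}\le\Phi_{\mathcal G}(t,M)\le\min\{Jt,BM\},\qquad \Phi(t,M)\ge Jt-Ct^2/M\ \text{ if }t\le M.\tag{9}$$

*Proof.* The upper bounds in (9) follow from (5) with the triples $(J,0,h^*)$ and $(0,B,0)$. The lower bounds follow from the periodic plans $\mu(i,\delta)=\min\{t,M\}\pi^0_i$ and $\mu(i,t/M)=M\pi^0_i$, using (5) and Lemma 1(b) for the second.

For finite $\mathcal G$, (8) is linear programming duality. For a minimizer, (9) gives $g\le J$ and $a\le B$, and weak duality gives $g+a\ge\Phi_{\mathcal G}(1,1)\ge c_0$. The constraint at gap $\delta$, in a state where $h$ is smallest, gives $\min_{i,j}p^0_{ij}(\delta)\cdot\operatorname{osc}h\le g\delta+a$.

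For $\mathcal G=(0,\infty)$, take increasing finite sets with dense union, and minimizers normalized by $\min h=0$. Any limit point has $r\ge0$ everywhere by continuity, and has value at most $\Phi(t,M)$. By (5), equality holds. The bounds on minimizers follow as before. □

The next lemma transfers a post-change triple to the pre-change law.

**Lemma 3.** *Suppose $g+a\ge c_0/2$ and $\operatorname{osc}h\le H$. Let $\sigma$ be a stopping index such that $Z_n\ge-x$ for all $n\le\sigma$. If $r\ge0$, then*

$$\mathbb E_\infty[gt_\sigma+a\sigma]\le C_H(1+x)+2\,\mathbb E_\infty\sum_{n\le\sigma}r_n,$$

*where $C_H$ depends only on $H$ and the model. If instead each $r_n$ has conditional mean zero given $\mathcal F_{n-1}$, the same bound holds without the last term.*

*Proof.* Let $0<\alpha\le1/H$. The variational formula for relative entropy, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives

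$$\Delta^0h\le K_i/\alpha+\Delta^\infty h+\alpha H^2(1-p^\infty_{ii}).$$

We have $1-p^\infty_{ii}\le C(\tau\wedge1)$ and $g\tau+a\ge(c_0/2)(\tau\wedge1)$. So we can fix $\alpha$ such that the last term is at most $(g\tau+a)/2$. Substituting into $g\tau+a=r+K_i+\Delta^0h$ and using $K_i\le C\bar K_i$, we obtain

$$g\tau+a\le2r+C_H\bar K_i+2\Delta^\infty h.$$

Sum this up to $\sigma\wedge n$ and take $\mathbb P_\infty$-expectations. The $\bar K$ terms sum to $-\mathbb E_\infty Z_{\sigma\wedge n}\le x$, and the $\Delta^\infty h$ terms telescope to at most $H$. Now let $n\to\infty$. □

### Lower bounds

**Lemma 4.** *Consider a $(D,M,f)$-feasible agent. For $\mathbb P_\infty$-almost every history $\mathcal F_n$ with $N>n$, the following holds. If the generator is $Q^0$ from time $t_n$ on, then the conditional means of $t_N-t_n$ and $N-n$ are at most $D$ and $M$.*

*Proof.* Given the history, let $q(d\tau)$ be the law of the next gap. Let $F(\tau,j)$ be the expected time to alarm under $Q^0$ after that gap has produced outcome $j$. Apply the delay constraint at each rational $\nu$, on the event $\{n_\nu=n<N\}$. Almost surely, for all rational $\nu>t_n$ and with $\epsilon=\nu-t_n$,

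$$\int_{\tau>\epsilon}\sum_j\big[P^\infty(\epsilon)P^0(\tau-\epsilon)\big]_{X_nj}\,\big(\tau-\epsilon+F(\tau,j)\big)\,q(d\tau)\le D.$$

Let $\nu\downarrow t_n$ and apply Fatou's lemma. The argument for the volume is the same. □

Define ladder indices by $\sigma_0=0$ and $\sigma_{k+1}=\inf\{n>\sigma_k:Z_n\le Z_{\sigma_k}-1\}$. Let $A_k=\{\sigma_k<N\}$ and $G_q=\sum_{k\le q}\mathbb P_\infty(A_k)$, and put $G=G_\infty$. Let $\mathbb E^k$ denote expectation when the change occurs at $t_{\sigma_k}$. *Epoch $k$* consists of the indices $\sigma_k<n\le\sigma_{k+1}\wedge N$.

**Lemma 5.** *For an agent with finite delay and every finite $q$,*

$$\log G_q\le2+\frac1{G_q}\sum_{k\le q}\mathbb E^k[Z_N-Z_{\sigma_k};A_k].$$

*Proof.* On $A_k$, let $U_k=Z_N-Z_{\sigma_k}$ and $W_k=Z_{\sigma_k}-\min_{\sigma_k\le n\le N}Z_n$. By Lemma 4, $N$ is finite there when the change occurs at $t_{\sigma_k}$. If $k'$ is the last index with $\sigma_{k'}<N$, then $W_k\ge k'-k$. A change of measure therefore gives

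$$\sum_k\mathbb E^k[e^{-U_k-W_k};A_k]=\mathbb E_\infty\Big[\sum_k1_{A_k}e^{-W_k};N<\infty\Big]\le\sum_{j\ge0}e^{-j}<e.$$

After the change, $e^{-(Z_n-Z_{\sigma_k})}$ is a nonnegative martingale. By Ville's inequality, $\mathbb E^k[W_k|\mathcal F_{\sigma_k}]\le1$. Now apply Jensen's inequality to the probability measure $G_q^{-1}\sum_{k\le q}\mathbb E^k[\,\cdot\,;A_k]$. □

*Proof of Theorem 1.* Take a triple with $r\ge0$, with $a=0$ if $M=\infty$, and let $\Sigma_k=\mathbb E^k[\sum_{\sigma_k<n\le N}r_n;A_k]$. By (6) and Lemma 4,

$$\mathbb E^k[Z_N-Z_{\sigma_k};A_k]\le(gD+aM+\operatorname{osc}h)\,\mathbb P_\infty(A_k)-\Sigma_k.$$

Lemma 5 with the triple $(J,0,h^*)$ shows that $G<\infty$. Letting $q\to\infty$ for a general triple then gives

$$\log G\le2+gD+aM+\operatorname{osc}h-\frac1G\sum_k\Sigma_k.\tag{10}$$

If $n$ belongs to epoch $k$, then $Z_{n-1}-Z_{\sigma_k}>-1$. So for every function $\varphi\ge0$, a change of measure gives

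$$\mathbb E_\infty\Big[\sum_{n\in\text{epoch }k}\varphi(X_{n-1},\tau_n);A_k\Big]\le e\,\mathbb E^k\Big[\sum_{\sigma_k<n\le N}\varphi(X_{n-1},\tau_n);A_k\Big].\tag{11}$$

Define $s=\mathbb E_\infty[t_N]/(2eG)$, which does not depend on the triple. Taking $\varphi=\tau$ in (11) gives $s\le D/2$. Every epoch contains a measurement, so $G\le\mathbb E_\infty[N]\le f\,\mathbb E_\infty[t_N]$. Hence $s\ge1/(2ef)\ge1/(6f)$.

Now choose a minimizer of (8) at $(D-s,M)$, or $(J,0,h^*)$ if $M=\infty$. Apply Lemma 3 to each epoch with $x=1+B$, and then (11) with $\varphi=r$. Summing over $k$ gives

$$g\,\mathbb E_\infty[t_N]\le CG+2e\sum_k\Sigma_k,$$

that is, $G^{-1}\sum_k\Sigma_k\ge gs-C$. With (10), this yields

$$\log G\le g(D-s)+aM+C=\Phi(D-s,M)+C.$$

Since $\mathbb E_\infty[t_N]=2esG$, (2) follows. □

*Proof of Proposition 1.* Let the agent have delay $D$. Round its alarm time up to an integer $N\ge1$, which adds at most 1 to the delay. Lemma 5 holds with $Z_n=Y_n$ and the trajectory filtration. Its proof uses only the likelihood ratio property, and Lemma 4 is not needed because the changes occur at integer times.

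By the proof of Lemma 1(b), $Y_t-Jt+h^*_{X(t)}$ is a post-change martingale. Hence $\log G\le J(D+1)+C$. By Lemma 1(c), each epoch has conditional mean length at most $C$ before the change. Therefore $\gamma\le CG\le Ce^{JD}$. □

### Upper bounds

The following bound is uniform over plans, however short or long their gaps.

**Lemma 6.** *Let $\mu$ be a plan with $I(\mu)>0$. There are $h',h''$ of oscillation at most $C$ such that the slacks of $(1/\beta_\mu,0,h')$ and $(0,1/\rho_\mu,h'')$ satisfy $\sum_\tau\mu(i,\tau)r(i,\tau)=0$ for every $i$.*

*Proof.* Let $F_{ij}=\sum_\tau\mu(i,\tau)p^0_{ij}(\tau)$ and $v_i=\sum_\tau\mu(i,\tau)(\tau\wedge1)$. By balance, $F$ is a positive matrix whose $j$-th row and $j$-th column have the same sum. For an edge $(i,j)$, Lemma 1(a) gives

$$cv_i\le F_{ij}\le\sum_{k\ne j}F_{kj}=\sum_{k\ne j}F_{jk}\le Cv_j.$$

By irreducibility, all the $v_i$ are comparable. Since $I(\mu)\le C\sum_iv_i$, we get $F_{ij}\ge cI(\mu)$ on every edge.

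In both cases we must solve $\sum_jF_{ij}(h_j-h_i)=y_i$. Here $y_i$ is $\sum_\tau\mu(i,\tau)(\tau/\beta_\mu-K_i(\tau))$ or $\sum_\tau\mu(i,\tau)(1/\rho_\mu-K_i(\tau))$. Thus $\sum_iy_i=0$ and $\sum_i|y_i|\le2I(\mu)$.

The linear map on the left has the constants as its kernel, so its range is the space of vectors summing to zero. A solution therefore exists. Normalize it by $\min h=0$, multiply by $h_i$, and sum:

$$c\,I(\mu)(\operatorname{osc}h)^2\le\tfrac12\sum_{i,j}F_{ij}(h_j-h_i)^2=-\sum_ih_iy_i\le2I(\mu)\operatorname{osc}h.\qquad\square$$

*Proof of Proposition 2.* By (9), $\beta_\mu\ge1/J$ and $\rho_\mu\ge1/B$.

*After the change.* Start from any measurement within a test, and let $\Delta S$ be the increment of $S$ over the rest of that test. Split it as $\Delta S_1+\Delta S_2$, for the ramp and the main phase.

On the ramp, use (6) with $(J,0,h^*)$. The total slack is at most $C\sum_kk^{-4/3}\le C$, and $\mathbb E\Delta S_1\ge0$. So the mean time on the ramp is at most $\beta_\mu(\mathbb E\Delta S_1+C)$. The number of measurements on the ramp is at most $k_*\le C\rho_\mu$.

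In the main phase, use (6) with the two triples of Lemma 6, whose slacks have conditional mean zero. Truncate the stopping index and pass to the limit, using that $S$ is bounded. The mean time is at most $\beta_\mu(\mathbb E\Delta S_2+C)$, and the mean volume is at most $\rho_\mu(\mathbb E\Delta S_2+C)$.

The rest of the test thus has mean time at most $\beta_\mu(\mathbb E\Delta S+C)$ and mean volume at most $\rho_\mu(\mathbb E\Delta S+C)$. A test that ends without an alarm has $\Delta S<0$, and the test that raises the alarm has $\Delta S\le b+B+1$.

By Ville's inequality, a test started after the change ends without an alarm with probability at most $1/e$. So fewer than two such tests are started on average, each after at most one pause. The gap in progress at time $\nu$ adds one measurement and at most $\max\{\tau_\mu,w,\delta\}$ time. Summing these contributions gives the bounds on delay and volume, for every pre-change history.

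*Before the change.* By Lemma 1(c), a test continues beyond its $k$-th measurement, for $k\le k_*$, with probability at most $Ce^{-ck^{1/3}}$. The ramp therefore uses at most $C$ measurements on average.

If the main phase is reached, it starts with $S\le Bk_*$. Apply Lemma 3 with $x=Bk_*+1+B$ to the average of the two triples of Lemma 6. Its slack has conditional mean zero, and admissibility gives $g+a\ge c_0/2$. Since $a=1/(2\rho_\mu)$, the main phase uses at most $C\rho_\mu k_*\le Ck_*^2$ measurements on average. Including the measurement after the pause, the mean volume of a test is at most

$$C+Ck_*^2e^{-ck_*^{1/3}}\le C.$$

This bound also holds for $b=\infty$. Tests start at least $w$ apart, so the frequency with the alarm disabled is at most $C/w$.

Let $\mathcal N$ be the number of tests up to the false alarm. By Ville's inequality, each test raises the alarm with conditional probability at most $e^{-b}$, so $\mathbb E_\infty\mathcal N\ge e^b>2$. Hence

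$$\mathbb E_\infty[t_N]\ge w(\mathbb E_\infty\mathcal N-1)\ge\tfrac12w\,\mathbb E_\infty\mathcal N,\qquad\mathbb E_\infty[N]\le C\,\mathbb E_\infty\mathcal N.$$

These quantities are finite by Theorem 1, and the remaining claims follow. □

*Proof of Theorem 2.* Assume $s\ge6C_1/f$. The main task is to find a near-optimal plan whose largest gap is no longer than the idle time.

Choose a finite $\mathcal G\ni\delta$ such that $\phi(x)=\Phi_{\mathcal G}(D-x,M)$ satisfies $\phi(s)\ge\Phi(D-s,M)-1$. The function $\phi$ is concave and continuous on $[0,D]$, with $\phi(D)=0$. By Lemma 2, there is a constant $C_2\ge1$ with $B+\operatorname{osc}h\le C_2$ for all minimizers of (8). Put $A=2C_2$.

Let $s_1$ maximize $\log x+\phi(x)$ on $[s,D]$, and let $s_2$ maximize $A\log x+\phi(x)$ on $[s_1,D]$. If $s_2>s_1$, the one-sided derivatives satisfy

$$-A/s_2\le\phi'_-(s_2)\le\phi'_+(s_1)\le-1/s_1.$$

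So $s_2\le As_1$ in every case, and $\phi(s_2)\ge\phi(s_1)-A\log A$. Consequently,

$$s_2e^{\phi(s_2)}\ge c\,s\,e^{\Phi(D-s,M)}.\tag{12}$$

*Case $\phi(s_2)\le C_1+2$.* Use the periodic plan with gap $\delta$, which is admissible, with $b=1$ and $w=D/6$. By Proposition 2, this agent is feasible once $D,M\ge C$. Its run length is at least $D/6\ge c\,s_2e^{\phi(s_2)}$.

*Case $\phi(s_2)>C_1+2$.* Here $s_2<D$. Choose $s_3\in(s_2,D)$ with $\phi(s_3)\ge\phi(s_2)-1$. Let $\mu$ and $(g,a,h)$ be primal and dual optimal for $\Phi_{\mathcal G}(D-s_3,M)$. Weak duality and the choice of $s_2$ give

$$g(s_3-s_2)\ge\phi(s_2)-\phi(s_3)\ge A\log(s_3/s_2)\ge A(s_3-s_2)/s_3.$$

Thus $g\ge A/s_3$. By (5), the slack vanishes on the support of $\mu$. So $g\tau_\mu\le B+\operatorname{osc}h\le C_2$, which gives $\tau_\mu\le s_3/2$. The plan is admissible by (9).

Take $b=I(\mu)-C_1\ge1$ and $w=s_3/6$. By Proposition 2, the delay is at most $T(\mu)+s_3\le D$, the volume is at most $n(\mu)\le M$, and the frequency is at most $f$. The run length is at least $c\,s_2e^{\phi(s_2)}$.

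In both cases, (12) gives (3). □

### Consequences

*Proof of Proposition 3.* Theorem 1 gives $L\le\log s+J(D-s)+C\le JD-Js/2+C$ with $s\ge1/(6f)$. This is the lower bound.

For the upper bound, take $t=d(0)L+C'$ with $C'$ a large constant, $M=t^2$, $s=1+C/f$ and $D=t+s$. By (9), $\Phi(t,M)\ge Jt-C$, and Theorem 2 applies. □

*Proof of Proposition 4.* For the upper bound we may assume $f<\infty$. Put $s=1+C/f$, $L'=L+C$ and $\beta'=(D-s)/L'=\beta+O(1/L)$. Let $M=\rho^*(\beta')L'$. By homogeneity $\Phi(D-s,M)\ge L'$, so Theorem 2 provides a suitable agent. Since $\rho^*$ is convex, it is locally Lipschitz, and $M=\rho^*(\beta)L+O(1)$.

For the lower bound, take a minimizer of (8) at $(\beta,\rho^*(\beta))$, so that $g\beta+a\rho^*(\beta)=1$. We have $a>0$, since otherwise $J\beta=\Phi(\beta,\infty)\le1$. Theorem 1 gives $L\le\log s+g(D-s)+aM+C$ for some $s\le D$. Hence

$$a\big(M-\rho^*(\beta)L\big)\ge gs-\log s-O(1).$$

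The right side is at least $-O(\log L)$, and at least $-O(1)$ if $g>0$. If $g=0$, then $\Phi(\beta',\rho)\le\rho/\rho^*(\beta)$ for all $\beta'$ and $\rho$, so $\rho^*(\beta)=\inf_{\beta'}\rho^*(\beta')$. □

*Proof of Proposition 5.*

*Step 1: $m$ is finite.* Suppose that $\theta_i\equiv\theta$ and $m_1=\infty$. The weight of a walk then depends only on its endpoints, so $\lambda^0_{ij}=\lambda^\infty_{ij}\varphi_j/\varphi_i$ for a positive vector $\varphi$. It follows that $Q^\infty\varphi=\theta\varphi$. Multiplying by $\pi^\infty$ gives $\theta=0$. Hence $\varphi$ is constant and $Q^0=Q^\infty$, a contradiction.

*Step 2: the order of the loss.* Start the chain in state $i$, and write $z=z_{iX(\tau)}(\tau)$. Since $e^z=\mathbb E_\infty[e^{Y_\tau}|X(\tau)]$,

$$\ell_i(\tau)=\mathbb E_\infty\psi(e^{Y_\tau},e^z)=\min_y\mathbb E_\infty\psi\big(e^{Y_\tau},y(X(\tau))\big),\tag{13}$$

where the minimum is over positive functions $y$ on $\mathcal S$.

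Take $y(j)=\exp(\omega_j-\theta_i\tau)$, where $\omega_j$ is the weight of a shortest walk from $i$ to $j$. For $\tau\le1$, trajectories with $k$ jumps have probability at most $(C\tau)^k/k!$ and satisfy $|Y_\tau|\le C(k+1)$. So those with at least $m$ jumps contribute $O(\tau^m)$.

A trajectory with fewer than $m$ jumps that ends in $j$ has weight $\omega_j$. By (7), $Y_\tau-\log y(j)$ is then zero if there is no jump or if $\theta$ is constant, and is $O(\tau)$ otherwise. The latter case contributes $O(\tau^3)$, and it arises only when $m\le3$. Thus $\ell_i(\tau)=O(\tau^m)$. Since $\ell_i$ is analytic at zero, $\kappa_i$ exists.

For bounded $Y$ and $z$, we have $\psi(e^Y,e^z)\ge c(Y-z)^2$. If $m=m_1$, each of the two walks in the definition of $m_1$ has probability at least $c\tau^m$. For small $\tau$, $|Y_\tau-z|\ge c$ on one of them. Otherwise $m=3$, and some edge $(i,j)$ has $\theta_i\ne\theta_j$. A single jump along it has probability at least $c\tau$, and given this event $Y_\tau$ has variance at least $c\tau^2$. In both cases some $\kappa_i$ is positive.

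Finally, these walks can be prefixed by a walk from any starting state. So for every $i$ and $\tau>0$, $Y_\tau$ is not a function of $X(\tau)$, and (13) gives $\ell_i(\tau)>0$. Also $\ell_i(\tau)=J\tau+O(1)$ as $\tau\to\infty$. Hence for every $\zeta>0$ there is a $c_\zeta>0$ with

$$\ell_i(\tau)\ge c_\zeta\tau\quad\text{for }\tau\ge\zeta.\tag{14}$$

*Step 3: expansion of $\Phi$.* We show that

$$\Phi(t,M)=Jt-(\kappa+o(1))\,t^m/M^{m-1}\quad\text{as }M/t\to\infty.\tag{15}$$

By homogeneity, take $t=1$. By (5),

$$J-I(\mu)=J(1-T(\mu))+\sum\mu(i,\tau)\ell_i(\tau).\tag{16}$$

Let $T_i=\sum_\tau\mu(i,\tau)\tau$. The entries of $P^0(\tau)-P^0(0)-\tau Q^0$ are at most $C\tau(\tau\wedge1)$ in absolute value. Balance therefore gives $|\sum_iT_iQ^0_{ij}|\le C\sum\mu(i,\tau)\tau(\tau\wedge1)$. Consequently $T_i\to\pi_i^0$ whenever $T(\mu)\to1$ and this last sum tends to zero.

Fix $\epsilon>0$, and let $\Xi=\sum_i\pi_i^0(\kappa_i+\epsilon)^{1/m}$. Consider the static plan with $T(\mu)=1$ and gaps $(1+\epsilon)\,\Xi\,(\kappa_i+\epsilon)^{-1/m}/M$. Its volume is $M(1/(1+\epsilon)+o(1))$, which is at most $M$ for large $M$. Its deficit (16) is at most $((1+\epsilon)^{m-1}\Xi^m+o(1))M^{1-m}$. Letting $\epsilon\to0$ proves one half of (15).

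Conversely, take feasible plans within $M^{-m}$ of the optimum. Their deficits tend to zero. By (14) and (16), $T(\mu)\to1$, and for each $\zeta$ the time spent in gaps longer than $\zeta$ tends to zero. Hence $T_i\to\pi_i^0$. Choose $\zeta$ such that $\ell_i(\tau)\ge(1-\epsilon)\kappa_i\tau^m$ for $\tau\le\zeta$. By Hölder's inequality,

$$\kappa^{1/m}+o(1)=\sum_{i,\,\tau\le\zeta}\mu(i,\tau)\kappa_i^{1/m}\tau\le\Big(\frac{J-I(\mu)}{1-\epsilon}\Big)^{1/m}M^{1-1/m}.$$

This proves the other half.

*Step 4: the delay.* Let $t=d(0)(L+C)+(1+\epsilon)\kappa\,d(0)^{m+1}L^m/M^{m-1}$, so that $t\sim d(0)L$. By (15), $\Phi(t,M)\ge L+C$ for large $\gamma$. Theorem 2 with $s=1+C/f$ and $D=t+s$ gives the upper bound in (4).

For the lower bound, it suffices to consider $D\le2d(0)L$, so that $M/D\to\infty$. Concavity and (9) give

$$\Phi(D,M)-\Phi(D-s,M)\ge s\,\frac{\Phi(2D,M)-\Phi(D,M)}D\ge\frac{Js}2.$$

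Theorem 1 then yields $L\le\Phi(D,M)+C$. In particular $D\ge d(0)L-C$, and (15) gives the lower bound in (4). The last claim of the proposition follows from (4), because $D^*$ is nonincreasing in $M$. □

*Proof of Proposition 6.* A round trip has weight $\log(\Lambda^0/\Lambda^\infty)$. So $m=2$ if $\Lambda^0\ne\Lambda^\infty$, and otherwise $m_1=\infty$ and $m=3$.

We evaluate (13) by the number of jumps. Let $j=1-i$. With no jump, $Y_\tau-z=O(\tau^2)$. With one jump at time $v$, (7) and the expansion $p^\bullet_{ij}(\tau)=\lambda_i^\bullet\tau\,(1-(\lambda_0^\bullet+\lambda_1^\bullet)\tau/2+O(\tau^2))$ give

$$Y_\tau-z=(\theta_j-\theta_i)(v-\tau/2)+O(\tau^2).$$

These two cases together contribute

$$\tfrac12\lambda_i^0(\theta_0-\theta_1)^2\int_0^\tau(v-\tau/2)^2dv+O(\tau^4)=\tfrac1{24}\lambda_i^0(\theta_0-\theta_1)^2\tau^3+O(\tau^4).$$

Two jumps have pre-change probability $\Lambda^\infty\tau^2/2+O(\tau^3)$. On that event, $e^{Y_\tau}=\Lambda^0/\Lambda^\infty+O(\tau)$ and $e^z=1+O(\tau)$. They contribute $\frac12\psi(\Lambda^0,\Lambda^\infty)\tau^2+O(\tau^3)$, and more jumps contribute $O(\tau^3)$. This settles the first case.

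If $\Lambda^0=\Lambda^\infty$, then $Y_\tau-z=O(\tau)$ uniformly over trajectories. Two or more jumps then contribute only $O(\tau^4)$, which settles the second case. □

*Proof of Proposition 7.* Here $J=\psi(R,1)/(R+1)\to\infty$ and $\beta\to1$, so $\beta>d(0)$ for large $R$. Put

$$x(\tau)=\frac{1-e^{-(R+1)\tau}}{R+1},\qquad y(\tau)=\frac{1-e^{-2\tau}}2.$$

Then $p^0_{01}=x$, $p^0_{10}=Rx$ and $p^\infty_{01}=p^\infty_{10}=y$. For $R\ge1$ we have $x\le y\le Rx\le1$, and $1-y=e^{-\tau}\cosh\tau$. It follows that

$$K_0(\tau)\le\tau+x\log(x/y),\qquad K_1(\tau)\le Rx\log R.$$

*Static plans.* Normalize a static plan so that $\mu(0,\tau_0)=1$. Balance gives $\mu(1,\tau_1)=x(\tau_0)/(Rx(\tau_1))$. With $x$ and $y$ evaluated at $\tau_0$,

$$I(\mu)\le\tau_0+x\log(Rx/y)\le\tau_0+R^{-1}\log\min\{R,1/y\}.$$

The constraint $T(\mu)\le\beta I(\mu)$ implies $I(\mu)\ge(1+\eta)\tau_0$. Hence $\eta\tau_0\le R^{-1}\log(1/y(\tau_0))$. The left side increases with $\tau_0$ and the right side decreases. At $\tau_0=\alpha R^{-1/2}$, they equal $\alpha R^{-1}\log R$ and $(\frac12+o(1))R^{-1}\log R$. So $\tau_0\le(\frac12+o(1))R^{-1/2}$, uniformly over feasible static plans. Since $n(\mu)\ge1$,

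$$I(\mu)/n(\mu)\le\tau_0+R^{-1}\log R\le(\tfrac12+o(1))R^{-1/2}.$$

*A mixed plan.* Fix $\epsilon>0$, and let $\tau'=\sqrt{(\log R)/R}$ and $\tau''=\sqrt{\log R}/R$. Set

$$\mu(0,\tau')=1/\tau',\qquad\mu(0,\tau'')=(1+\epsilon)\sqrt R,$$

and let balance determine $\mu(1,\tau'')$. Both $Rx(\tau')$ and $Rx(\tau'')$ tend to 1, so $\mu(1,\tau'')=(1+\epsilon+o(1))R^{-1/2}$. Therefore $T(\mu)=1+o(\eta)$ and $n(\mu)=(1+\epsilon+o(1))\sqrt R$.

Let $H_2$ be the binary entropy. Using $\log\cosh\tau\le\tau^2/2$ and $y\le\tau$,

$$K_0(\tau')\ge(1-x(\tau'))\big(\tau'-\tau'^2/2\big)-H_2(x(\tau'))=\tau'(1-o(\eta)),$$

$$K_1(\tau'')\ge Rx(\tau'')\log(1/\tau'')-\log2=(1-o(1))\log R.$$

As $K_0(\tau'')\ge0$, we obtain $I(\mu)\ge1+(1+\epsilon-o(1))\eta$. This exceeds $(1+\eta)T(\mu)$ for large $R$. Hence $\rho^*(\beta)\le n(\mu)/I(\mu)\le(1+\epsilon+o(1))\sqrt R$, and $\epsilon$ was arbitrary.

For each large $R$, Proposition 4 now provides agents with delay $\beta(L+\text{const})$ whose volume is below the bound stated in [1, Prop. 2]. □
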